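# The Price of a Vanishing Slope in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized linear contextual bandits with $K$ arms have been shown to admit regret $\tilde O(\sqrt{dT})$ when the link function is smooth and its slope is bounded away from zero. Without such assumptions, general-purpose algorithms give $\tilde O(\sqrt{dKT})$. We determine what lies between these rates. Over links whose slope behaves like $|z|^{p-1}$, the worst-case minimax regret is

$$\min\Big\{T,\ K_0^{\frac{p}{2p+2}}\sqrt{dT}\Big\},\qquad K_0=\min\{K,d^{p+1}\},$$

up to logarithms and a factor $K_0^{o(1)}$. The lower bound uses Bernoulli rewards, well-conditioned i.i.d. contexts and one fixed link, which is twice continuously differentiable when $p>2$. The matching algorithm also handles adaptively chosen contexts. A single point of zero slope therefore makes the dependence on the number of arms polynomial, with an exponent strictly below $1/2$.

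## 1. Introduction

In a contextual bandit problem, an agent repeatedly chooses one of $K$ actions, such as articles to display or treatments to prescribe, and sees only the reward of its choice. A parametric model lets it learn about actions it has not tried. The dependence of the regret on $K$ measures how well this works. For a general model with $d$ parameters, regret $\tilde O(\sqrt{dKT})$ is achievable over $T$ rounds (Beygelzimer et al., 2011; Foster & Rakhlin, 2020). For a linear model, $\sqrt K$ can be replaced by logarithmic factors (Auer, 2002; Chu et al., 2011).

Li, Lu and Zhou (2017) extended the linear rate to expected rewards of the form $\mu(x'\theta^*)$, where the link $\mu$ is known and increasing. They require a *slope condition*, that $\dot\mu$ be bounded away from zero, and a *smoothness condition*, that $\dot\mu$ and $\ddot\mu$ be bounded. They support the slope condition by noting that the variance of the maximum-likelihood estimate can diverge without it. They also ask for lower bounds that depend on $K$.

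A divergent variance for the parameter does not by itself force large regret, since errors matter little where the link is flat. This paper asks how much of their improvement over $\sqrt{dKT}$ survives when the slope vanishes at one point.

**Our Contributions.** We consider links with $\dot\mu(z)\asymp|z|^{p-1}$ for some $p\ge1$.

- For each $p$, we construct a link on which every algorithm has regret $K^{p/(2p+2)-o(1)}\sqrt{dT}$, for all $K\le d^{p+1}$ and all horizons at which this is less than $T$ (Theorem 1). For $p>2$, the construction satisfies every assumption of Li et al. (2017) except that $\dot\mu(0)=0$.
- We give an algorithm that attains this rate for every link in the class (Theorem 2). The rate stops growing at $K=d^{p+1}$, where it equals $d^{(p+1)/2}\sqrt T$.
- We show that a polynomial dependence on $K$ is unavoidable for *every* link in the class when $p>1$, with exponent at least $(p-1)/(2p)$ (Theorem 3).

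For example, when $p=3$ the optimal rate for the class is $K^{3/8}\sqrt{dT}$ until it reaches $d^2\sqrt T$.

**Related Work.** Filippi et al. (2010) proved regret $\tilde O(d\sqrt T)$ under the slope condition. Jun et al. (2021) found a gap in the independence argument of Li et al. (2017) and repaired it for the logistic link. Bae and Lee (2026) removed the need for diverse contexts in that case. All these results need a positive slope. A recent preprint (arXiv:2612.30368) allows the larger class of Lipschitz links with $|\mu(u)-\mu(v)|\ge\kappa|u-v|^p$, and obtains a regret exponent in $T$ above $1/2$.

Power links have mostly been studied with the unit ball as a fixed action set (Huang et al., 2021; Lattimore & Hao, 2021; Rajaraman et al., 2024). The closest lower bound we know is the observation of Rajaraman et al. that nearly orthogonal finite action sets are hard. One such set gives regret of order $\sqrt{T\min\{K,d^p\}}$ up to logarithms, which exceeds $\sqrt{dT}$ only when $K>d$. Theorem 3 is a direct sum of such examples. Theorem 1 needs a further mechanism.

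Jin (2026) proved a nearly tight lower bound of $K^{1/4}\sqrt{dT}$ for *linear* rewards and $K\le d$, with contexts that adapt to the history. Our exponent agrees with this at $p=1$. Our lower bound uses i.i.d. contexts, for which linear rewards allow $\tilde O(\sqrt{dT})$.

We borrow several tools. Nearly orthogonal features underlie the lower bounds for misspecified linear models of Du et al. (2020) and Lattimore et al. (2020), and taking entrywise powers of a Gram matrix is a standard device (Alon, 2009). We hide information by additive secret sharing, and analyze it with the reduction from noisy to erased shares of Duc et al. (2014). The algorithm turns a mistake bound into a finite set of experts, as in Ben-David et al. (2009). Its regression weights are an online analogue of Lewis weights (Cohen & Peng, 2015).

**Organization.** Section 2 states the problem. Section 3 describes the hard link. Section 4 proves the matching lower and upper bounds, and Section 5 discusses other links and open questions. The appendix contains the remaining proofs.

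**Notations.** We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x'Ax}$ and $[n]=\{1,\dots,n\}$. The map $\mathrm{clip}$ is the projection onto $[-1,1]$. Positive constants $c,C$ depend only on the link and the constants in Assumption 1, and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem Setting

In round $t$, the agent sees feature vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, drawn jointly from a distribution $\nu$ independently of the past. It picks an arm $a_t$ and receives a reward $Y_t\in[0,1]$ with conditional mean $\mu(z_{t,a_t})$. Here $z_{t,a}=x_{t,a}'\theta^*$ is the *index* of arm $a$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_a\mu(z_{t,a})-\mu(z_{t,a_t})\Big).$$

An instance is *admissible* if $\|x_{t,a}\|\le1$, $|z_{t,a}|\le1$ and

$$\lambda_{\min}\Big(\mathbb E\Big[\frac1K\sum_a x_{t,a}x_{t,a}'\Big]\Big)\ge\frac1{8d}.\tag{1}$$

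This is the diversity condition of Li et al. (2017) at its strongest possible order, since the matrix has trace at most one. It implies $\|\theta^*\|\le\sqrt{8d}$. Let $R^*(\mu)$ be the infimum over algorithms of the supremum of $\mathbb E[R_T]$ over admissible instances. Throughout, $K\ge2$ and $T\ge d$.

**Assumption 1** (order $p$). The link $\mu:[-1,1]\to[0,1]$ is continuous. For some $p\ge1$ and $\kappa,L>0$,

$$\kappa|z|^{p-1}\le\dot\mu(z)\le L|z|^{p-1}\qquad\text{for }0<|z|\le1.$$

On at least a quarter of the interval between $u$ and $v$, we have $|z|\ge\frac12\max\{|u|,|v|\}$. Integrating Assumption 1 therefore gives

$$|\mu(u)-\mu(v)|\asymp\big(|u|+|u-v|\big)^{p-1}|u-v|.\tag{2}$$

Every such link also satisfies the usual lower bound, whose short proof is in Appendix B.1:

$$R^*(\mu)\ge c\sqrt{dT}.\tag{3}$$

## 3. A Link Function That Cancels Polynomials

Suppose we want to hide one good arm among many, using only $n$ dimensions. Nearly orthogonal features can give the good arm an index about $\sqrt n$ times larger than the others. However, the small indices of the other arms still depend on which arm is good, so the agent can find it without pulling it.

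We remove this information with a link that has small ripples. If the index of an arm has the right phase relative to the ripples, its dependence on the good arm cancels exactly.

For an integer $m\ge1$, let $k_m$ be the largest power of two dividing $m$, and set

$$\Gamma_m=2^{k_m^2},\qquad y_m=\tfrac54\,2^{-m},\qquad \ell_m=\frac{2^{-m}}{8\Gamma_m},\qquad A_m=\frac{c_0\,2^{-m}}{\Gamma_m^2}.$$

Here $c_0\le1$ is a small absolute constant. At scale $2^{-m}$, the ripples are centered at $y_m$ and have period $\ell_m$.

**Proposition 1.** *For every $p\ge1$, there is a link $\mu_p:[-1,1]\to[1/4,3/4]$ of order $p$ with the following properties.*

1. *Away from zero, $\mu_p$ is infinitely differentiable and $|\ddot\mu_p(z)|\le C|z|^{p-2}$. For $p>2$, it extends to a strictly increasing $C^2$ function on $\mathbb R$ with bounded first and second derivatives, whose slope vanishes only at zero.*
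2. *For each $m$, there are $b_m\in[0,1/4]$ and $0<s_m\le C2^{-mp}/\Gamma_m$ such that, for all integers $|j|\le\Gamma_m$ and all $|t|\le1/4$,*

$$\mu_p\big(y_m+\ell_m(j+t)+A_mt^{k_m}\big)=\tfrac12+b_m+s_m(j+t).\tag{4}$$

The term $A_mt^{k_m}$ appears in the index in (4), but not in the reward. Each power of two $k$ occurs as $k_m$ once in every $2k$ consecutive scales, which allows one link to serve all $d$, $K$ and $T$. The proof is in Appendix A.

## 4. Main Results

Throughout this section, let $K_0=\min\{K,d^{p+1}\}$ and

$$\Phi=\min\Big\{T,\ K_0^{\frac p{2p+2}}\sqrt{dT}\Big\}.$$

### 4.1. The Lower Bound

**Theorem 1.** *For every $p\ge1$, the link $\mu_p$ satisfies, for all $d$, $K$ and $T$,*

$$R^*(\mu_p)\ge c\,\exp\big(-C\log^{2/3}K_0\big)\,\Phi.$$

*This holds with Bernoulli rewards, even if the agent knows $\nu$.*

For $p>2$, the theorem shows that neither the $\tilde O(\sqrt{dT})$ bound nor the $\tilde O(d\sqrt T)$ bound of Li et al. (2017) can be obtained, by any algorithm, from the smoothness condition alone. As $p$ grows, the exponent of $K$ approaches the $1/2$ of general-purpose algorithms. For $p=1$, the theorem shows that dropping the smoothness condition instead costs a factor $\min\{K^{1/4},\sqrt d\}$, up to $K_0^{o(1)}$.

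The exponent arises as follows. We form about $d/n$ independent problems with $n$ coordinates each. Some coordinates single out a good arm, and the others hold *masks*, which set the phases in (4). The masks cannot be decoded while their effect on the rewards is below $\sqrt{d/T}$. The good arm has an index $\sqrt n$ times larger, and hence an advantage of about $n^{p/2}\sqrt{d/T}$. The agent must then try arms one by one, and $Tn/d$ rounds per problem are too few when $K\ge n^{p+1}$.

*Proof of Theorem 1.* Let $n=\lfloor K_0^{1/(p+1)}\rfloor\le d$. By (3), we may assume that $n$ exceeds a large constant.

**Step 1: Parameters.** Let $K'$ be the largest power of two not exceeding $K_0$. Let $k$ be the power of two with $2(\log_2n)^{1/3}\le k<4(\log_2n)^{1/3}$. Set

$$\Gamma=2^{k^2},\qquad r=\lfloor(n/3)^{1/k}\rfloor,\qquad q=\big\lceil\sqrt{2r\log(2K')}\big\rceil,$$

$$B=\lfloor d/n\rfloor,\qquad M=\lfloor n/(3r)\rfloor,\qquad D=\lceil\log_2(32n)\rceil.$$

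There will be $B$ problems with $M$ masks each. A mask holds $r$ numbers, each split into $D$ shares.

We have $\Gamma\le\exp(C\log^{2/3}n)$, $r\le\Gamma^{1/8}$, $D\le Ck^3$ and $\sqrt r\le q\le C\sqrt{rk^3}$. Since $n/(3\cdot2^k)\le r^k\le n/3$, for large $n$,

$$\sqrt n/\Gamma\le\Big(\frac r{4q}\Big)^k\le\sqrt n.\tag{5}$$

Let $\delta=\min\{\sqrt{d/T},\,n^{-p/2}\}$. Let $m$ be the smallest positive odd multiple of $k$ with $2^{-mp}\le\delta/\Gamma$. Then $k_m=k$, $\Gamma_m=\Gamma$ and

$$2^{-2kp}\,\delta/\Gamma\le2^{-mp}\le\delta/\Gamma.\tag{6}$$

**Step 2: Indices.** Label $K'$ arms by the group $G=\mathbb F_2^{\log_2K'}$, and repeat them cyclically to obtain $K$ arms. Choose characters $\chi_1,\dots,\chi_r:G\to\{\pm1\}$ such that $W=\sum_l\chi_l$ satisfies

$$W(0)=r,\qquad |W(a)|\le q\quad\text{for }a\ne0.\tag{7}$$

Such characters exist. For independent uniform characters and each $a\ne0$, Hoeffding's inequality bounds the probability that $|W(a)|>q$ by $1/K'$.

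With probability $1/2$, the context is a uniform pair $(j,h)\in[B]\times[M]$, consisting of a problem and one of its masks. Otherwise it is a dummy context, described in Step 3.

The parameters of different problems are independent, so we drop $j$ from the notation. Draw the good arm $I$ uniformly from $G$. Given $I$, independently for each $(h,l)\in[M]\times[r]$, draw shares $U_{h,l,1},\dots,U_{h,l,D}$ uniformly from $\{0,\frac1{4q},\dots,\frac{4q-1}{4q}\}$ subject to

$$\sum_{u=1}^DU_{h,l,u}\equiv\frac{\chi_l(I)}{4q}\pmod 1.$$

Define the index of arm $a\in G$ under mask $h$ by

$$z(h,a)=y_m+\ell_m\,\xi(h,a)+A_m\Big(\frac{W(a+I)}{4q}\Big)^k,\qquad \xi(h,a)=\sum_{l,u}\chi_l(a)\,U_{h,l,u}.\tag{8}$$

**Step 3: Features.** Let $\mathcal A=\{\chi_1,\dots,\chi_r\}$. Let $\mathcal C$ consist of the constant character and the $k$-fold products of the $\chi_l$, with the members of $\mathcal A$ removed. As a function of $a$, the index (8) is a linear combination of the characters in $\mathcal A\cup\mathcal C$. The coefficients on $\mathcal C$ do not depend on $h$.

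Give each problem one coordinate for each $\chi\in\mathcal C$ and one for each $(h,\chi)\in[M]\times\mathcal A$. This uses at most $r^k+1+Mr\le n$ coordinates per problem. In context $(j,h)$, the feature vector of arm $a$ has entries

- $\chi(a)/\sqrt{2n}$ at the coordinate $\chi\in\mathcal C$ of problem $j$,
- $\chi(a)/\sqrt{2r}$ at the coordinate $(h,\chi)$ of problem $j$, for $\chi\in\mathcal A$,

and zeros elsewhere. These vectors have norm at most one and do not depend on $(I,U)$. The indices (8) equal $x'\theta^*$ for a suitable $\theta^*$.

In a dummy context, all arms equal the basis vector of a uniformly chosen unused coordinate, or zero if none is unused. We set $\theta^*=0$ on these coordinates.

For a uniform pair $(j,h)$ and a uniform $a\in G$, orthogonality of characters makes the second-moment matrix diagonal. Its entries on the used coordinates are $1/(2nB)$ and $1/(2rBM)$, both at least $1/(2d)$. Dummy contexts and cyclic repetition each cost a factor of at most two. Each unused coordinate has second moment at least $1/(2d)$. Hence (1) holds.

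**Step 4: Rewards.** We have $|\xi(h,a)|\le rD\le\Gamma$ and

$$\xi(h,a)\equiv\frac{W(a+I)}{4q}\pmod1.$$

For $a\ne I$, the right side lies in $[-1/4,1/4]$ by (7). Equation (4) then gives

$$\mu_p(z(h,a))=\tfrac12+b_m+s_m\,\xi(h,a)\qquad(a\ne I).\tag{9}$$

The reward of a bad arm is thus an affine function of the shares, with coefficients that do not depend on $I$.

Let $\gamma=A_m(r/4q)^k$. By (5) and (6),

$$c_0\,2^{-m}\sqrt n/\Gamma^3\le\gamma\le2^{-m}\sqrt n,\qquad \gamma^p\le n^{p/2}\delta/\Gamma\le1/\Gamma.\tag{10}$$

For large $n$, bad arms therefore have indices in $[0,2^{1-m}]\subset[0,\gamma/2]$. The good arm has its index in $[\gamma,2\gamma]\subset[0,1]$. The instance is admissible, and by (2) the good arm has an advantage of at least $c\gamma^p$.

**Step 5: Regret.** We use two lemmas, proved in the appendix. The first is a form of the usual change-of-measure argument.

**Lemma 1.** *Consider $B$ problems with Bernoulli rewards and $K'\ge64$ distinct arms. In each round at most one problem is active, each with probability $1/(2B)$, and $T\ge32B$. The problems have independent parameters. Suppose that each problem satisfies the following conditions.*

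*(a) A uniformly distributed arm $I$ has an advantage of at least $\varepsilon$ in all its contexts.*

*(b) There is a reference model, which changes only the means of this arm in this problem, each by at most $\bar\varepsilon$. In that model, the laws of the history given $I=i$ are all within total variation $1/8$ of a single law.*

*Suppose also that all means lie in a fixed compact subinterval of $(0,1)$. If $T\bar\varepsilon^2\le c_1BK'$, where $c_1>0$ depends only on that subinterval, then every algorithm has average regret at least $\varepsilon T/16$.*

As the reference model, we use (9) for all arms, including $a=I$. This changes the mean of arm $I$ by at most $\bar\varepsilon=C\gamma^p$.

**Lemma 2.** *For large $n$, this reference model satisfies condition (b).*

We have $T\ge d\ge nB\ge32B$. Moreover, (10), $B\ge d/(2n)$ and $K'\ge n^{p+1}/2$ give

$$T\bar\varepsilon^2\le Cn^pd/\Gamma^2\le CBK'/\Gamma^2.$$

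So Lemma 1 applies for large $n$. Using (6) and (10),

$$R^*(\mu_p)\ge c\gamma^pT\ge c\,\Gamma^{-5p-1}n^{p/2}\delta T\ge c\,\Gamma^{-5p-1}\Phi.$$

The bound on $\Gamma$ in Step 1 completes the proof. ∎

### 4.2. Algorithm Hint-GLM

Let $S\ge1$ be a known bound on $\|\theta^*\|$, and put $\Lambda=\log(3SdT)$. For admissible instances we can take $S=\sqrt{8d}$. A quantity with the single subscript $t$ refers to the arm played, and $X_t=x_{t,a_t}$.

The algorithm uses two standard routines, whose guarantees are proved in the appendix. The first predicts rewards. The second is EXP4 with implicit exploration (Neu, 2015).

**Lemma 3.** *There is an online rule producing predictions $\hat\mu_{t,a}\in\mu([-1,1])$ before $a_t$ is chosen, such that $\sum_t(\hat\mu_t-\mu(z_t))^2\le Cd\Lambda$ with probability at least $1-1/T$.*

**Lemma 4.** *Suppose that in each round each of $N$ experts recommends one of $\bar K$ actions. Payoffs are bounded by a constant, and only the chosen action's payoff is observed. Recommendations and conditional mean payoffs may depend on the past. There is a rule for choosing actions such that*

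$$\mathbb E\max_{e\in[N]}\sum_t\big(P_t(e)-P_t\big)\le C\sqrt{\bar KT\log N},$$

*where $P_t(e)$ and $P_t$ are the mean payoffs of expert $e$'s action and of the chosen action.*

We fit a weighted linear regression to the predicted indices $\mu^{-1}(\hat\mu_t)$. Its confidence intervals are deliberately too narrow, but a short list of corrections, which we call *hints*, makes them all valid. We do not know the right list, so we treat every list as an expert.

Each expert also bets on the sign of the prediction error. The bet compensates it when the predicted index lies in a flatter part of the link than the true index.

> **Algorithm 1: Hint-GLM**
>
> **Input:** a width $\alpha\ge1$, a number of hints $H$, a constant $C_2$.
>
> **Initialization:** Set $V_1=I_d/S^2$. Create one expert for each list of at most $H$ hints $(t,a,\varsigma)\in[T]\times[K]\times\{\pm1\}$. Each expert holds a vector $v=0\in\mathbb R^{d+T}$.
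>
> **For** $t=1,\dots,T$ **do**
>
> 1. Obtain $\hat\mu_{t,a}$ from Lemma 3. For every arm, set
> $$\hat z_{t,a}=\mu^{-1}(\hat\mu_{t,a}),\quad w_{t,a}=\min\{\alpha\|x_{t,a}\|_{V_t^{-1}},2\},\quad g_{t,a}=(|\hat z_{t,a}|+w_{t,a})^{p-1}.$$
> 2. Set $\hat\theta_t=V_t^{-1}\sum_{s<t}g_s^2\hat z_sX_s$ and
> $$\phi_{t,a}=\big(V_t^{-1}x_{t,a}/S,\ (g_sX_s'V_t^{-1}x_{t,a})_{s<t},\ 0,\dots,0\big)\in\mathbb R^{d+T}.$$
> 3. Each expert adds $\varsigma\alpha\phi_{t,a}/\|\phi_{t,a}\|$ to $v$ for each of its hints $(t,a,\varsigma)$ with $\phi_{t,a}\ne0$. It then forms $\tilde z_{t,a}=\mathrm{clip}(x_{t,a}'\hat\theta_t+\phi_{t,a}'v)$.
> 4. Each expert recommends a pair $(a,\sigma)$. The arm $a$ maximizes $\tilde z_{t,a}+w_{t,a}$. The bet is $\sigma=\mathrm{sign}(\tilde z_{t,a}-\hat z_{t,a})$ if $|\tilde z_{t,a}-\hat z_{t,a}|>w_{t,a}$, and $\sigma=0$ otherwise.
> 5. Choose $(a_t,\sigma_t)$ by the rule of Lemma 4, play $a_t$, and report the payoff
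> $$Y_t+C_2\big[g_tw_t+\sigma_t(Y_t-\hat\mu_t)\big].$$
> 6. Set $V_{t+1}=V_t+g_t^2X_tX_t'$.
>
> **End For**

**Theorem 2.** *Let $\mu$ be any link of order $p$. With the parameters specified in the proof, Hint-GLM satisfies*

$$\mathbb E[R_T]\le C\Lambda^{(p+1)/2}\,\Phi.$$

*This holds without condition (1), and even if the contexts depend on the past.*

Theorems 1 and 2 together determine the minimax regret of the class for all $d$, $K$ and $T\ge d$, up to logarithms and the factor $K_0^{o(1)}$.

*Proof of Theorem 2.* We work on the event of Lemma 3. Its complement contributes only a constant to the expected regret, since all payoffs are bounded.

**Step 1: The widths.** Since $\alpha\ge1$ and $g_tw_t$ is bounded, we have $g_t^2w_t^2\le C\alpha^2\min\{1,\|g_tX_t\|_{V_t^{-1}}^2\}$. The sum of these minima is at most $2\log(\det V_{T+1}/\det V_1)\le Cd\Lambda$ (Abbasi-Yadkori et al., 2011, Lemma 11). Hence

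$$\sum_tw_t^{2p}\le\sum_tg_t^2w_t^2\le C\alpha^2d\Lambda.\tag{11}$$

**Step 2: The residuals.** Let $e_t=z_t-\hat z_t$. Lemma 3 and (2) give

$$\sum_t(|\hat z_t|+|e_t|)^{2p-2}e_t^2\le Cd\Lambda.$$

By Hölder's inequality and (11),

$$\sum_tg_t^2e_t^2\le C\sum_t|\hat z_t|^{2p-2}e_t^2+C\Big(\sum_tw_t^{2p}\Big)^{1-1/p}\Big(\sum_t|e_t|^{2p}\Big)^{1/p}\le Cd\Lambda\,\alpha^{2-2/p}.$$

Thus the vector $\rho=(\theta^*/S,\,g_1e_1,\dots,g_Te_T)$ satisfies $\|\rho\|^2\le C_1d\Lambda\alpha^{2-2/p}$ for a constant $C_1\ge1$. We choose

$$H=\lfloor C_1d\Lambda\,\alpha^{-2/p}\rfloor.$$

**Step 3: One expert has valid intervals.** Direct calculation gives

$$z_{t,a}-x_{t,a}'\hat\theta_t=\phi_{t,a}'\rho,\qquad \|\phi_{t,a}\|=\|x_{t,a}\|_{V_t^{-1}}.$$

Go through the realized run in order, starting from $v=0$. In round $t$, as long as some arm has $|\phi_{t,a}'(\rho-v)|>\alpha\|\phi_{t,a}\|$, record the hint $(t,a,\mathrm{sign}(\phi_{t,a}'(\rho-v)))$ and apply it.

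Each hint lowers $\|\rho-v\|^2$ by at least $\alpha^2$. So at most $H$ hints are recorded, and the list belongs to one of the experts. This expert satisfies

$$|\tilde z_{t,a}-z_{t,a}|\le w_{t,a}\qquad\text{for all }t,a.\tag{12}$$

**Step 4: This expert earns at least the optimal reward.** Fix a round. Let $z^*$ be the largest index, and drop the subscripts for the arm this expert recommends. By (12), $z\le z^*\le z+2w$. With $e=z-\hat z$, equation (2) gives

$$\mu(z^*)-\mu(z)\le C(|\hat z|+|e|+w)^{p-1}w.$$

By (12), the bet never has the wrong sign, and it equals $\mathrm{sign}(e)$ when $|e|>2w$. If $|e|\le2w$, the right side above is at most $Cgw$. If $|e|>2w$, it is at most

$$C(|\hat z|+|e|)^{p-1}|e|\le C|\mu(z)-\hat\mu|=C\sigma(\mu(z)-\hat\mu).$$

For a large enough constant $C_2$, both cases give

$$\mu(z^*)\le\mu(z)+C_2\big[gw+\sigma(\mu(z)-\hat\mu)\big].$$

The right side is the expert's mean payoff.

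**Step 5: Summing up.** The agent's own mean payoff is at most $\mu(z_t)+C_2(g_tw_t+|\mu(z_t)-\hat\mu_t|)$. Apply Lemma 4 with $\bar K=3K$ and $N\le(2KT+1)^H$. The maximum in that lemma is inside the expectation, so it covers the expert selected in hindsight in Step 3. With (11), Lemma 3 and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E[R_T]\le C\sqrt{KTH\log(2KT+1)}+C\alpha\sqrt{dT\Lambda}.$$

If $K\le d^{p+1}$, take $\alpha=K^{p/(2p+2)}$. Then $KH\le C_1\alpha^2d\Lambda$ and $\log(2KT+1)\le C\Lambda$, so the bound is at most $C\Lambda\alpha\sqrt{dT}$.

If $K>d^{p+1}$, take $\alpha=(2C_1d\Lambda)^{p/2}$. Then $H=0$, and the bound is $C(d\Lambda)^{(p+1)/2}\sqrt T$. Since $R_T\le T$ always, the theorem follows. ∎

## 5. Discussions

### 5.1. A lower bound for every link

Theorem 1 concerns a particular link. A weaker polynomial dependence on $K$ holds for all links of order $p>1$, including analytic ones.

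**Theorem 3.** *Let $\mu$ be any link of order $p$, and let $K_1=\min\{K,d^p\}$. Then*

$$R^*(\mu)\ge c\min\Big\{T,\ \frac{K_1^{(p-1)/(2p)}\sqrt{dT}}{\log^{p/2}(2K_1)}\Big\}.$$

The proof, in Appendix C, is the construction of Section 4.1 without masks.

Theorem 1 itself cannot hold for every link. When $p$ is an odd integer, the reward $\frac12+\frac14(x'\theta^*)^p$ is linear in $(1,x^{\otimes p})$. Linear bandit algorithms then give regret $\tilde O(d^{p/2}\sqrt T)$ for polynomially many arms. At $K=d^{p+1}$ and $T\ge d^{p+1}$, this is smaller than $\Phi$ by a factor of about $\sqrt d$, although the slopes of the two links agree up to constants.

### 5.2. Small positive slopes

The construction does not need the slope to reach zero. Apart from dummy contexts, it uses the link only on $[2^{-m},1]$, and $\mu_p$ is affine just to the right of $2^{-m}$. We may therefore continue this affine piece to the left.

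For $p>2$, large $K_0$ and $T\ge dn^p$, the resulting link satisfies both conditions of Li et al. (2017). Its smallest slope is at least $K_0^{-o(1)}(d/T)^{(p-1)/(2p)}$, and the bound of Theorem 1 holds for it at horizon $T$. The same obstruction thus appears under their assumptions, at horizons polynomial in the inverse of the smallest slope.

### 5.3. Open Questions

**Individual links.** Our rate is sharp for the class of links of order $p$, but it does not determine the rate of each member. For the cubic link with $K\le d^3$, Theorems 2 and 3 place the exponent of $K$ between $1/3$ and $3/8$.

**Efficient algorithms.** Hint-GLM enumerates exponentially many experts, and its predictor uses a net. We have not addressed whether its rate is attainable in polynomial time.

**The subpolynomial factor.** The loss in Theorem 1 comes from the length of the code and from fitting all scales into one link. We do not know whether it can be reduced to logarithms.

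---

# Appendix

## A. Proof of Proposition 1

Fix a smooth function $f:(0,\infty)\to(0,\infty)$ that is constant on $[1,3/2]$, satisfies $f(2u)=2^{p-1}f(u)$, and has $\int_0^1f=1/4$. The scaling relation gives $f(u)\asymp u^{p-1}$ and $|\dot f(u)|\le Cu^{p-2}$. The function $F(y)=\int_0^yf(|u|)\,du$ is affine on each interval $J_m=[2^{-m},\frac32\,2^{-m}]$, whose midpoint is $y_m$.

Let $\psi$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. The first two derivatives of $\psi_k(t)=t^k\psi(t)$ are bounded uniformly in $k\ge1$. Define

$$\Psi(y)=y+\sum_{m\ge1}\ \sum_{|j|\le\Gamma_m}A_m\,\psi_{k_m}\Big(\frac{y-y_m}{\ell_m}-j\Big).$$

The summands have disjoint supports, and those with index $m$ are supported in the interior of $J_m$. On $J_m$,

$$|\dot\Psi-1|\le CA_m/\ell_m\le Cc_0,\qquad |\ddot\Psi|\le CA_m/\ell_m^2\le C2^m.$$

Choose $c_0$ so that $|\dot\Psi-1|\le1/2$. Then $\Psi$ is increasing, maps each $J_m$ onto itself and is the identity elsewhere. Set

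$$\mu_p(z)=\tfrac12+F(\Psi^{-1}(z)).$$

For $z\ne0$, the chain rule gives $\dot\mu_p(z)\asymp|z|^{p-1}$ and $|\ddot\mu_p(z)|\le C|z|^{p-2}$. When $p>2$, both derivatives tend to zero at the origin, so $\mu_p$ is $C^2$ there. Near $\pm1$ it is smooth with positive slope, so it extends to $\mathbb R$ as claimed.

Finally, for an integer $|j|\le\Gamma_m$ and $|t|\le1/4$,

$$\Psi\big(y_m+\ell_m(j+t)\big)=y_m+\ell_m(j+t)+A_mt^{k_m}.$$

Since $F$ is affine on $J_m$, this gives (4) with $b_m=F(y_m)$ and $s_m=f(y_m)\ell_m$. ∎

## B. Technical Lemmas and Proofs

### B.1. Proof of (3)

Draw $j$ uniformly from $[d]$, and offer copies of the $j$th basis vector and its negative. Condition (1) holds. Let the coordinates $\theta_j^*=\pm\gamma$ have independent uniform signs, where $\mu(\gamma)-\mu(-\gamma)=c'\sqrt{d/T}$, and use Bernoulli rewards.

Context $j$ occurs $T/d$ times in expectation. Flipping $\theta^*_j$ therefore changes the law of the history by a Kullback–Leibler divergence of at most $Cc'^2$. For small $c'$, Pinsker's inequality shows that the agent picks the worse arm with probability at least $1/4$ in each round. ∎

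### B.2. Proof of Lemma 1

Fix one problem. It is active in $\tau=T/(2B)\ge16$ rounds in expectation. Let $N_i$ count the pulls of arm $i$ and its copies in those rounds, and set $t_0=16\tau/K'\le\tau/4$.

Let $\mathbb P_i$ and $\mathbb Q_i$ be the true and reference laws given $I=i$. Take $\mathbb Q$ to be the single law in (b). Since $\sum_iN_i$ is the number of active rounds, call it $N$, we have

$$\frac1{K'}\sum_i\mathbf 1\{N_i>t_0\}\le\min\Big\{1,\frac N{16\tau}\Big\}.$$

The right side has mean at most $1/16$ under each $\mathbb Q_i$, and hence at most $1/16+1/8$ under $\mathbb Q$. Applying (b) once more gives

$$\frac1{K'}\sum_i\mathbb Q_i(N_i>t_0)\le\frac5{16}.$$

Consider a hybrid model that uses the true means for the first $\lfloor t_0\rfloor$ pulls of arm $i$ in this problem, and the reference means afterwards. It gives the event $\{N_i>t_0\}$ the same probability as $\mathbb P_i$. Conditionally on all parameters, its divergence from the reference model is at most

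$$Ct_0\bar\varepsilon^2=\frac{8CT\bar\varepsilon^2}{BK'}\le8Cc_1.$$

For small $c_1$, Pinsker's inequality gives $\frac1{K'}\sum_i\mathbb P_i(N_i>t_0)\le1/3$.

By the Chernoff bound, $N<\tau/2$ has probability at most $e^{-\tau/8}<1/6$. So with probability at least $1/2$, the agent pulls bad arms of this problem at least $\tau/4$ times. Summing over the problems gives regret at least $B\varepsilon\tau/8=\varepsilon T/16$. ∎

### B.3. Proof of Lemma 2

We first simulate the reference rewards from noisy copies of the individual shares. Let

$$\beta=4rDs_m,\qquad t_*=\lceil\Gamma T/(BM)\rceil.$$

By Proposition 1 and (6), $\beta\le CrD\delta/\Gamma^2$, which is less than one for large $n$. Attach to each share $U_{h,l,u}$ a tape of $t_*$ independent random signs with mean $\beta U_{h,l,u}$.

When arm $a$ is pulled under mask $h$, generate $2Y_t-1$ as follows. With probability $1/2$, draw a fresh sign with mean $4b_m$. Otherwise, choose $(l,u)$ uniformly and return $\chi_l(a)$ times the next unread entry of tape $(h,l,u)$. The resulting mean is $2b_m+2s_m\xi(h,a)$, as (9) requires.

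This simulation is valid unless some mask occurs more than $t_*$ times. Each count is binomial with mean at most $t_*/(2\Gamma)$. Also $t_*\ge\Gamma$, because $T\ge d\ge BM$. By the Chernoff bound, the probability that any count exceeds $t_*$ is at most $M2^{-\Gamma}\le1/32$.

Next, let $\mathbb T_U$ be the law of a tape whose share has value $U$. Pinsker's inequality gives $\mathrm{TV}(\mathbb T_U,\mathbb T_0)\le\beta\sqrt{t_*}$. Since $BM\ge d/(12r)$, we have $t_*\le24\Gamma rT/d$. Using $\delta\le\sqrt{d/T}$ and the bounds in Step 1, for large $n$,

$$\sum_U\mathrm{TV}(\mathbb T_U,\mathbb T_0)\le4q\beta\sqrt{t_*}\le Cq\,r^{3/2}D\,\Gamma^{-3/2}\le\frac12.$$

The pointwise minimum of the laws $\mathbb T_U$ therefore has mass at least $1/2$. Hence we can write

$$\mathbb T_U=\tfrac12\mathbb S+\tfrac12\mathbb S_U,$$

where $\mathbb S$ and $\mathbb S_U$ are probability laws and $\mathbb S$ does not depend on $U$. Generate each tape by tossing an independent fair coin. Call its share *erased* if the tape is drawn from $\mathbb S$.

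Except with probability $Mr2^{-D}\le1/32$, every pair $(h,l)$ has an erased share. Given any such pattern of erasures, the remaining shares are independent and uniform, whatever the value of $I$. The joint law of the tapes then does not depend on $I$.

For any two values of $I$, we can thus couple the tapes so that they agree with probability at least $31/32$. Use the same contexts, the same other problems and the same remaining randomness in both runs. The two histories agree with probability at least $15/16$. Condition (b) follows by taking the single law to be the reference law for any fixed value of $I$. ∎

### B.4. Proof of Lemma 3

Let $\Theta$ be a $1/T$-net of the ball of radius $S$, with $|\Theta|\le(3ST)^d$. Each $\theta\in\Theta$ predicts $\mu(\mathrm{clip}(x'\theta))$. Let $\hat\mu_{t,a}$ be the average of these predictions under exponential weights for the squared loss, with learning rate $1/2$.

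The squared loss is $1/2$-exp-concave on $[0,1]$, so this rule has regret at most $2\log|\Theta|$ against every member of $\Theta$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Put $\Delta_t=\hat\mu_t-\mu(z_t)$ and $\epsilon_t=Y_t-\mu(z_t)$. Comparing with the net point nearest to $\theta^*$ gives

$$\sum_t(\Delta_t^2-2\Delta_t\epsilon_t)\le2\log|\Theta|+2L.$$

By Hoeffding's lemma, $\exp\sum_{s\le t}(2\Delta_s\epsilon_s-\Delta_s^2/2)$ is a supermartingale. Hence $\sum_t2\Delta_t\epsilon_t\le\frac12\sum_t\Delta_t^2+\log T$ with probability at least $1-1/T$. Combining the two inequalities proves the lemma. ∎

### B.5. Proof of Lemma 4

The case $N=1$ is trivial. Otherwise, convert payoffs affinely into losses in $[0,1]$, with conditional means $u_t(a)$, and let $\eta=\sqrt{\log N/(\bar KT)}$.

Weight each expert by $\exp(-\eta\sum_{s<t}\hat u_s(e))$, and choose action $a$ with probability $\pi_t(a)$ equal to the normalized weight of the experts recommending it. Here $\hat u_t(a)$ is the observed loss divided by $\pi_t(a)+\eta$ if $a$ is chosen, and zero otherwise. An expert $e$ in an argument stands for its recommended action.

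The exponential-weights inequality gives, for every $e$,

$$\sum_{t,a}\pi_t(a)\hat u_t(a)-\sum_t\hat u_t(e)\le\frac{\log N}\eta+\frac\eta2\sum_{t,a}\pi_t(a)\hat u_t(a)^2.$$

Conditionally on the past and the current context, $\sum_a\pi_t(a)\hat u_t(a)^2$ has mean at most $\bar K$. Also, $\sum_a\pi_t(a)\hat u_t(a)$ has mean at least $\sum_a\pi_t(a)u_t(a)-\eta\bar K$.

The inequality $e^{x/(1+x)}\le1+x$ shows that $e^{\eta\hat u_t(a)}$ has conditional mean at most $1+\eta u_t(a)\le e^{\eta u_t(a)}$. By Jensen's inequality,

$$\mathbb E\max_e\sum_t\big(\hat u_t(e)-u_t(e)\big)\le\frac{\log N}\eta.$$

Adding these bounds gives $2\log N/\eta+\frac32\eta\bar KT\le4\sqrt{\bar KT\log N}$. ∎

## C. Proof of Theorem 3

Let $r=\lfloor K_1^{1/p}\rfloor$ and $B=\lfloor d/r\rfloor$. Let $K'$ be the largest power of two not exceeding $K_1$, and choose $q$ and $W$ as in (7). By (3), we may assume that $r$ is large. In particular, $q\le r/2$, $K'\ge64$ and $T\ge32B$.

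Give each of the $B$ problems a single context and a uniform good arm $I$. Let the indices be

$$z(a)=\gamma\,\frac{W(a+I)}r,\qquad \gamma^p=c'\min\Big\{1,\ \Big(\frac rq\Big)^p\sqrt{B/T}\Big\},$$

where $c'$ is a small constant. These indices are linear in the characters $\chi_l$. Step 3 of the proof of Theorem 1, with $M=1$ and without the coordinates $\mathcal C$, realizes them in an admissible instance. The good arm has an advantage of at least $c\gamma^p$.

In the reference model, give arm $I$ the mean $\mu(0)$. This is a change of at most $\bar\varepsilon=L\gamma^p$. All reference means of the problem are then within $L(\gamma q/r)^p\le Lc'\sqrt{B/T}$ of $\mu(0)$.

The problem is active in $T/(2B)$ rounds in expectation. Each reference law therefore has divergence at most $Cc'^2$ from the law in which all means of this problem equal $\mu(0)$. For small $c'$, Pinsker's inequality gives condition (b) of Lemma 1. Since $q^2\ge r$, we also have $T\bar\varepsilon^2\le Cc'^2Br^p\le c_1BK'$.

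Lemma 1 now gives

$$R^*(\mu)\ge c\gamma^pT\ge c\min\big\{T,\ (r/q)^p\sqrt{BT}\big\}.$$

Substituting $B\ge d/(2r)$ and $q\le C\sqrt{r\log(2K_1)}$ completes the proof. ∎
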